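\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\lts}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\weak}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\cl}{{\downarrow}}
\newcommand{\after}{\mathsf{after}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\enabled}{\mathsf{enabled}}
\newcommand{\bottom}{\mathsf{bottom}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\del}{\mathsf{delay}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\sfr}{\mathsf{sfr}}
\newcommand{\fdr}{\mathsf{fdr}}
\newcommand{\sbis}{\approx_{\subseteq}}
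\newcommand{\wbis}{\approx_{\mathsf{w}}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Subset Bisimilarity:\\ Minimising Ordered Normal Forms in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement checking is PSPACE-hard, so tools first minimise the specification modulo a congruence that is cheap to compute. The usual choices, such as branching and weak bisimilarity, all imply mutual weak simulation. We show that tractability does not require this.

Two finite transition systems are \emph{subset bisimilar} if their normal forms are related by a bisimulation that respects divergence and the inclusion order used by antichain algorithms. This relation is a congruence and preserves traces, failures and divergences. It is strictly coarser than divergence respecting weak bisimilarity and incomparable with weak simulation equivalence. Although normal forms can be exponentially large, we decide the relation, and compute an equivalent system with the fewest states, in time $O(|\Act|\cdot n\cdot(n+m))$ for $n$ states and $m$ transitions. The minimised system can have exponentially fewer states than every system that is simulation equivalent to the input.

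Furthermore, trace, stable failures and failures-divergences refinement each factor into subset bisimilarity followed by a simulation preorder. Hence, unless P${}={}$PSPACE, none of these semantics has a coarsest polynomial-time congruence that preserves it.
\end{abstract}

\section{Introduction}

A stepwise design is justified by checking, at each step, that the more detailed model refines the more abstract one. For the process algebra CSP the standard notions are \emph{trace}, \emph{stable failures} and \emph{failures-divergences refinement}~\cite{Ros10}. All three are PSPACE-hard on finite labelled transition systems~\cite{KS90}. The usual decision procedure~\cite{Ros94} applies a subset construction to the specification, and the resulting \emph{normal form} can be exponentially large.

Two techniques limit this cost. \emph{Antichain} algorithms~\cite{WDHR06,WSS12} order the states of the normal form by inclusion and skip those that lie above a state seen before. \emph{Minimisation} replaces the specification beforehand by a smaller, equivalent one. Laveaux, Groote and Willemse~\cite{LGW21} gave correct antichain algorithms for all three relations and found that minimisation speeds them up considerably. They look for an equivalence that is cheap to compute and preserves traces, failures and divergences, and they compare two candidates: divergence-preserving branching bisimilarity and the coarser divergence respecting weak bisimilarity~\cite{Ros10,BGR16}. Both are congruences, so they can also be applied to the components of a system. This raises the question of how coarse a polynomial-time congruence can be.

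The known results suggest that the limit is simulation~\cite{HS96}. Branching and weak bisimilarity and coupled similarity~\cite{PS92,BN19} are decidable in polynomial time, and each implies mutual weak simulation. A basic equation that violates mutual weak simulation is
\begin{equation}\label{eq:law}
a.(\tau.b.0+\tau.c.0)\;=\;a.b.0+a.c.0 .
\end{equation}
It says that an internal choice may be made during an action or just after it. The equation holds in the three CSP semantics, and even for \emph{contrasimilarity}~\cite{vG93,VM01}, which lies close to weak bisimilarity. However, contrasimilarity is already PSPACE-complete~\cite{BM24}.

We show that~\eqref{eq:law} can be had in polynomial time, by combining the two techniques above. A bisimulation between normal forms establishes a PSPACE-hard equivalence~\cite{CH93}. We require in addition that it respects the \emph{order} which antichain algorithms put on the normal form, and call the result \emph{subset bisimilarity}. For finite transition systems we prove the following.
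\begin{itemize}
\item Subset bisimilarity preserves traces, failures and divergences, and it is a congruence for the CSP operators of prefixing, choice, parallel composition, hiding, renaming and interrupt. It contains divergence respecting weak bisimilarity and satisfies~\eqref{eq:law} (Theorems~\ref{thm:basic} and~\ref{thm:congruence}).
\item It can be decided, and an equivalent system with the fewest states can be computed, in time $O(|\Act|\cdot n\cdot(n+m))$ (Theorems~\ref{thm:algorithm} and~\ref{thm:minimal}). For a fixed set of actions this matches the $O(m\cdot n)$ bound quoted in~\cite{LGW21} for weak bisimilarity.
\item On valid refinements, this minimisation never increases the number of pairs inserted by the breadth-first algorithms of~\cite{LGW21}, when these start from the image of the initial normal form state (Theorem~\ref{thm:antichain}). It can save exponentially many pairs compared with weak bisimilarity (Example~\ref{ex:antichain}), and exponentially many states compared with weak simulation equivalence (Corollary~\ref{cor:gap}).
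\item It is the least congruence, for the contexts of Definition~\ref{def:context}, that contains divergence respecting weak bisimilarity and~\eqref{eq:law} and satisfies approximation induction (Theorem~\ref{thm:least}).
\item Each of the three refinement relations is the composition of subset bisimilarity with a polynomial-time simulation preorder (Theorem~\ref{thm:factor}). So, unless P${}={}$PSPACE, there is no coarsest polynomial-time congruence that preserves the semantics (Corollary~\ref{cor:nocoarsest}).
\end{itemize}
To the best of our knowledge, this is the first polynomial-time congruence between bisimilarity and trace equivalence that does not imply mutual weak simulation. Cheap \emph{transformations} that can leave the simulation class are known, such as diamond compression~\cite{Ros10}, the abstraction rules of~\cite{FM09} and reductions by backward simulation~\cite{CM19}. They are sound, but they neither decide the semantics that they preserve nor minimise modulo it.

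Several ingredients have precedents. Our definition is an analogue, with sets in place of distributions, of the weak bisimilarity on distributions of~\cite{EHZ10}, and the states that we delete resemble the vanishing states of~\cite{SS14}. The algorithm uses partition refinement~\cite{KS90} and bottom states~\cite{GV90}. Lemma~\ref{lem:definable} adapts the idea that only extremal points matter in models of intuitionistic logic without disjunction~\cite{Koh81,BCGJ15}. Theorem~\ref{thm:factor} parallels the joint completeness of forward and backward simulations~\cite{Jos88,LV95}, with an equivalence in the role of the backward simulation.

\paragraph{Outline}
Section~\ref{sec:prelim} recalls transition systems, refinement and contexts. Section~\ref{sec:subset} introduces subset bisimilarity, and Section~\ref{sec:algorithm} gives the algorithm and its correctness proof. Section~\ref{sec:minimisation} treats minimisation and its effect on antichain algorithms. Section~\ref{sec:position} compares subset bisimilarity with weak bisimilarity and with simulation. One routine proof is in the appendix.

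\section{Preliminaries}\label{sec:prelim}

\subsection{Labelled Transition Systems}

Fix a finite set $\Act$ of at least three visible actions. Let $\tau\notin\Act$ be the internal action and let $\Act_\tau=\Act\cup\{\tau\}$.

\begin{defi}
A \emph{labelled transition system} (LTS) $\lts=(S,\iota,\to)$ has a finite set $S$ of states, an initial state $\iota\in S$ and transitions ${\to}\subseteq S\times\Act_\tau\times S$.
\end{defi}

The components of $\lts_i$ are written $S_i$ and $\iota_i$. A state also stands for the LTS that starts in it. For $\rho\in\Act^*$ we write $s\weak{\rho}t$ if the visible labels of some path from $s$ to $t$ spell $\rho$. The empty sequence is $\epsilon$. The set $\enabled(s)$ holds the labels of the transitions leaving $s$. A state is \emph{stable} if it has no $\tau$-transition, and it \emph{diverges} if an infinite $\tau$-path starts in it. A set diverges if one of its states does. For $U\subseteq S$ let
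\[
\after(U,\rho)=\{t\mid\exists s\in U: s\weak{\rho}t\},\qquad
\pre_\rho(U)=\{s\mid\exists t\in U: s\weak{\rho}t\}.
\]
We write $\cl U=\after(U,\epsilon)$ and $\cl s=\cl\{s\}$. A set $U$ is \emph{closed} if $U=\cl U$, and \emph{backward closed} if $U=\pre_\epsilon(U)$.

The sum $\sum_i x_i.P_i$ is a fresh state with an $x_i$-transition to each $P_i$, and $0$ is the empty sum. Internal choice is $P\sqcap Q=\tau.P+\tau.Q$. For a non-empty set $Z$ of states, ${\sqcap}Z=\sum_{s\in Z}\tau.s$.

\emph{Divergence respecting weak bisimilarity} $\wbis$ is the largest symmetric relation on states such that $s\wbis t$ implies two things: $s$ diverges iff $t$ does, and for $e\in\Act\cup\{\epsilon\}$ every $s\weak{e}s'$ is matched by some $t\weak{e}t'$ with $s'\wbis t'$. It contains divergence-preserving branching bisimilarity.

\subsection{Refinement}

A sequence $\rho$ is a \emph{weak trace} of $\lts$ if $\after(\cl\iota,\rho)\neq\emptyset$. It is a \emph{divergence} if $\after(\cl\iota,\rho')$ diverges for some prefix $\rho'$ of $\rho$. A pair $(\rho,A)$ with $A\subseteq\Act$ is a \emph{failure} if some stable $s\in\after(\cl\iota,\rho)$ enables no action in $A$.

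We have $\lts_1\sqsubseteq_\tr\lts_2$ if the weak traces of $\lts_2$ are included in those of $\lts_1$. The relation $\sqsubseteq_\sfr$ also requires inclusion of failures. The relation $\sqsubseteq_\fdr$ requires inclusion of divergences and of failures, where every $(\rho,A)$ with $\rho$ a divergence counts as a failure. We let $\mu$ range over $\{\tr,\sfr,\fdr\}$ and write $=_\mu$ for refinement in both directions.

The \emph{normal form} of $\lts$ has the closed sets as states, initial state $\cl\iota$ and transitions $U\step{a}\after(U,a)$. The \emph{reachable pairs} of $\lts_1$ and $\lts_2$ are the pairs $(\after(\cl\iota_1,\rho),s)$ with $\iota_2\weak{\rho}s$. For $\mu=\fdr$ we only admit those $\rho$ of which no strict prefix is a divergence of $\lts_1$.

\begin{thm}[{\cite{Ros94}, \cite[Section 3]{LGW21}}]\label{thm:witness}
Consider the following conditions on a pair $(U,s)$:
\begin{enumerate}
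\item[(W1)] $U\neq\emptyset$;
\item[(W2)] if $s$ is stable, then $\enabled(t)\subseteq\enabled(s)$ for some stable $t\in U$;
\item[(W3)] $s$ does not diverge.
\end{enumerate}
Then $\lts_1\sqsubseteq_\tr\lts_2$ iff all reachable pairs satisfy (W1), and $\lts_1\sqsubseteq_\sfr\lts_2$ iff they all satisfy (W1) and (W2). Moreover, $\lts_1\sqsubseteq_\fdr\lts_2$ iff all reachable pairs in which $U$ does not diverge satisfy (W1)--(W3).
\end{thm}

\subsection{Contexts}

We treat all operators at once, by viewing an operator as a finite controller that starts, drives and discards its argument. Compare the CSP-like operators of~\cite{Ros10}.

\begin{defi}[Context]\label{def:context}
A \emph{context} $K$ has finitely many control states, each \emph{active} or \emph{passive}, an initial control state $q_0$, and a set of \emph{rules} $(q,e,x,q')$. Here $e\in\Act\cup\{\epsilon\}$ and $x\in\Act_\tau$, and $e=\epsilon$ if $q$ is passive.

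The states of $K[\lts]$ are the pairs $(q,s)$, where $s\in S$ if $q$ is active, and $s$ is a dummy state $\bullet$ without transitions if $q$ is passive. The initial state is $(q_0,\iota)$ or $(q_0,\bullet)$. There are two kinds of transitions.
\begin{itemize}
\item If $s\step{\tau}t$, then $(q,s)\step{\tau}(q,t)$.
\item Let $(q,e,x,q')$ be a rule, and let $s\step{e}t$, or $t=s$ in case $e=\epsilon$. Then $(q,s)\step{x}(q',t')$. Here $t'=\bullet$ if $q'$ is passive, $t'=\iota$ if $q$ is passive and $q'$ is active, and $t'=t$ otherwise.
\end{itemize}
A \emph{congruence} is an equivalence on LTSs that is preserved by all contexts.
\end{defi}

Prefixing, hiding and renaming are contexts. So are internal and external choice, parallel composition and interrupt once one operand is fixed: the states of that operand go into the control. So is $\sum_i x_i.P_i$ as a function of one $P_i$.

\section{Subset Bisimilarity}\label{sec:subset}

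The first two clauses below describe a bisimulation between normal forms. The third adds the inclusion order.

\begin{defi}[Subset bisimilarity]
A relation $R$ between the closed sets of $\lts_1$ and those of $\lts_2$ is a \emph{subset bisimulation} if $U\mathrel RV$ implies:
\begin{enumerate}
\item[(B1)] $U$ is empty iff $V$ is empty, and $U$ diverges iff $V$ diverges;
\item[(B2)] $\after(U,a)\mathrel R\after(V,a)$ for all $a\in\Act$;
\item[(B3)] every closed $U'\subseteq U$ is related to some closed $V'\subseteq V$, and vice versa.
\end{enumerate}
We write $U\sbis V$ if some subset bisimulation relates $U$ and $V$, and $\lts_1\sbis\lts_2$ if $\cl\iota_1\sbis\cl\iota_2$.
\end{defi}

The identity is a subset bisimulation, and so are converses, compositions and unions of subset bisimulations. So $\sbis$ is an equivalence and satisfies (B1)--(B3). It makes no difference whether two LTSs are considered separately or inside their disjoint union.

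\begin{lem}\label{lem:union}
\begin{enumerate}
\item If $U_1\sbis V_1$ and $U_2\sbis V_2$, where the $U_i$ lie in one LTS and the $V_i$ lie in one LTS, then $U_1\cup U_2\sbis V_1\cup V_2$.
\item $\cl({\sqcap}Z)\sbis\cl Z$ for every non-empty set $Z$ of states.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Relate all pairs of unions of this form. Clauses (B1) and (B2) are immediate. For (B3), a closed $W\subseteq U_1\cup U_2$ is the union of the closed sets $W\cap U_1$ and $W\cap U_2$, which we match separately.

(2) Add this pair to the identity. The two sets have the same successors and agree on divergence, and every closed proper subset of $\cl({\sqcap}Z)$ is a subset of $\cl Z$.
\end{proof}

\begin{exa}\label{ex:law}
Let $P$ and $Q$ be the left and right sides of~\eqref{eq:law}, and let $Z=\{b.0,c.0\}$. The sets $\{P\}$ and $\{Q\}$ are closed, and their $a$-successors are $\cl({\sqcap}Z)$ and $Z$. So $P\sbis Q$ by Lemma~\ref{lem:union}. However, $Q$ does not weakly simulate $P$, since no state reached from $Q$ by $a$ can perform both $b$ and $c$.\qed
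\end{exa}

\begin{thm}\label{thm:basic}
Subset bisimilarity is strictly coarser than $\wbis$. Subset bisimilar LTSs have the same weak traces, failures and divergences.
\end{thm}
\begin{proof}
Relate closed sets $U$ and $V$ if they meet the same $\wbis$-classes. Clauses (B1) and (B2) follow from the definition of $\wbis$. For a closed $U'\subseteq U$, let $V'$ consist of the states of $V$ that are $\wbis$-equivalent to a state of $U'$. It meets the same classes as $U'$. It is closed, because a $\tau$-step from $V'$ is matched by a $\tau$-path inside $U'$. So (B3) holds, and $\sbis$ contains $\wbis$. Example~\ref{ex:law} shows that the inclusion is strict.

Let $\lts_1\sbis\lts_2$ and $\rho\in\Act^*$. By (B2), $U=\after(\cl\iota_1,\rho)$ and $V=\after(\cl\iota_2,\rho)$ are subset bisimilar. So weak traces and divergences agree by (B1). Let $s\in U$ be stable. Then $\{s\}$ is closed, and $\{s\}\sbis V'$ for some closed $V'\subseteq V$. By (B1), $V'$ is non-empty and does not diverge, so it contains a stable state $t$. By (B2) and (B1), $\enabled(t)\subseteq\enabled(s)$. Hence every failure of $\lts_1$ is a failure of $\lts_2$. The converse is symmetric.
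\end{proof}

\begin{thm}\label{thm:congruence}
Subset bisimilarity is a congruence.
\end{thm}
\begin{proof}
Let $\lts_1\sbis\lts_2$ and let $K$ be a context. For a set $U$ of states of $K[\lts_i]$, define the \emph{layer} $U_q=\{s\mid(q,s)\in U\}$. Call $U$ \emph{layered} if all its layers are closed. Closed sets are layered. For layered sets $U$ of $K[\lts_1]$ and $V$ of $K[\lts_2]$, put $U\mathrel RV$ iff $U_q\sbis V_q$ for all $q$. By Lemma~\ref{lem:union}, finite unions preserve $R$.

For layered $U$, let $\post_x(U)$ be the set of states reached from $U$ by one rule with label $x$, followed by $\tau$-steps of the argument. Its layer $q'$ is a union with one term for each rule $(q,e,x,q')$ such that $\after(U_q,e)\neq\emptyset$. This term is $\{\bullet\}$, $\cl\iota_i$ or $\after(U_q,e)$, according to the three cases in Definition~\ref{def:context}. By (B1), (B2) and $\cl\iota_1\sbis\cl\iota_2$, the map $\post_x$ preserves $R$. So does closure, since $\cl U=\bigcup_{j\le N}\post_\tau^j(U)$ for all sufficiently large $N$.

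In particular, $R$ relates the closures of the initial states. We check that $R$, restricted to closed sets, is a subset bisimulation. Let $U\mathrel RV$ with $U$ and $V$ closed.
\begin{itemize}
\item (B1). Emptiness is clear. An infinite $\tau$-path either uses infinitely many rules or ends in an infinite $\tau$-path of the argument. As $K[\lts_1]$ is finite, $U$ therefore diverges iff some layer $U_q$ diverges or $\post_\tau^j(U)\neq\emptyset$ for all $j$. The same holds for $V$, and $R$ preserves both conditions.
\item (B2). We have $\after(U,a)=\cl\,\post_a(U)$, and likewise for $V$.
\item (B3). Let $U'\subseteq U$ be closed. For each $q$ choose a closed $V'_q\subseteq V_q$ with $U'_q\sbis V'_q$. This gives a layered $V'\subseteq V$ with $U'\mathrel RV'$. Then $U'=\cl U'$ is related to $\cl V'\subseteq V$. The other direction is symmetric.\qedhere
\end{itemize}
\end{proof}

\begin{rem}
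A \emph{contrasimulation} is a relation $R$ such that $s\mathrel Rt$ and $s\weak{\rho}s'$ imply $t\weak{\rho}t'$ for some $t'$ with $t'\mathrel Rs'$. Put $s\mathrel Rt$ if $\cl s$ is subset bisimilar to a closed subset of $\cl t$. If then $s\weak{\rho}s'$, we have $\cl s'\sbis V'$ for some non-empty closed $V'\subseteq\after(\cl t,\rho)$, and each $t'\in V'$ satisfies $t'\mathrel Rs'$. So subset bisimilarity implies contrasimilarity.
\end{rem}

The algorithm will work with properties of states instead of closed sets. The following logic describes the properties that it may use.

\begin{defi}[Formulas]
Formulas and the sets of states that they denote are given by
\begin{gather*}
\sem{\mathit{true}}=S,\qquad
\sem{\mathit{div}}=\{s\mid s\text{ diverges}\},\qquad
\sem{\langle a\rangle\varphi}=\pre_a(\sem\varphi),\\
\sem{\textstyle\bigvee_{i\in I}\varphi_i}=\textstyle\bigcup_{i\in I}\sem{\varphi_i},\qquad
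\sem{\varphi\ominus\psi}=\sem\varphi\ominus\sem\psi,
\end{gather*}
where $I$ is finite, possibly empty, and $X\ominus Y=\pre_\epsilon(X\setminus Y)$. Sets of the form $\sem\varphi$ are \emph{definable}. A closed set \emph{satisfies} $\varphi$ if it meets $\sem\varphi$.
\end{defi}

Every definable set is backward closed, so $\cl s$ satisfies $\varphi$ iff $s\in\sem\varphi$. Note that the logic has no conjunction.

\begin{lem}\label{lem:logic}
Subset bisimilar closed sets satisfy the same formulas.
\end{lem}
\begin{proof}
We use induction on formulas. Clause (B1) handles $\mathit{true}$ and $\mathit{div}$, clause (B2) handles $\langle a\rangle$, and disjunction is clear. A closed set $U$ satisfies $\varphi\ominus\psi$ iff it contains some $s\in\sem\varphi\setminus\sem\psi$. By considering $\cl s$, this holds iff some closed subset of $U$ satisfies $\varphi$ and not $\psi$. Now apply (B3).
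\end{proof}

\section{A Polynomial-Time Algorithm}\label{sec:algorithm}

Partition refinement for weak bisimilarity separates states according to the blocks that they can reach. In Example~\ref{ex:law} it separates $P$ from $Q$, because only $P$ reaches the undecided state $\tau.b.0+\tau.c.0$. Our algorithm counts a state as a target only once it has been found to be \emph{essential}, meaning that some definable property holds there for the last time along $\tau$-paths.

For a backward closed set $X$, let
\[
\bottom(X)=\{s\in X\mid\text{every }t\in X\text{ with }s\weak\epsilon t\text{ satisfies }t\weak\epsilon s\}.
\]
By finiteness, every state of $X$ has a $\tau$-path to $\bottom(X)$. Algorithm~\ref{alg:main} maintains a partition $\Pi$ of the states and a growing set $E$ of essential states.

\begin{algorithm}[ht]
\caption{Computing subset bisimilarity on $\lts=(S,\iota,\to)$.}\label{alg:main}
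\begin{algorithmic}[1]
\Procedure{split}{$X$}
  \State $E:=E\cup\bottom(X)$
  \State $\Pi:=\{B\cap X,\;B\setminus X\mid B\in\Pi\}\setminus\{\emptyset\}$
  \State mark each block of $\Pi$ that is new or contains a new element of $E$
\EndProcedure
\Procedure{subset-bisimilarity}{$\lts$}
  \State $\Pi:=\{S\}$;\quad $E:=\emptyset$
  \State \Call{split}{$S$};\quad \Call{split}{$\sem{\mathit{div}}$}
  \While{some block $B\in\Pi$ is marked}
    \State unmark $B$;\quad $C:=B\cap E$
    \For{$e\in\Act\cup\{\epsilon\}$}
      \State \Call{split}{$\pre_e(C)$}
    \EndFor
  \EndWhile
  \State \Return $(\Pi,E)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

For the returned pair $(\Pi,E)$ and a closed set $U$, define
\[
\beta(U)=\{B\in\Pi\mid U\cap B\cap E\neq\emptyset\}.
\]
The next theorem is our main result. Its proof completes this section.

\begin{thm}\label{thm:algorithm}
On an LTS with $n$ states and $m$ transitions, Algorithm~\ref{alg:main} runs in time $O(|\Act|\cdot n\cdot(n+m))$ and space $O(n+m)$. For closed sets $U$ and $V$ the following are equivalent:
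\begin{enumerate}
\item $U\sbis V$;
\item $U$ and $V$ satisfy the same formulas;
\item $\beta(U)=\beta(V)$.
\end{enumerate}
Moreover, $\cl s\sbis\cl t$ iff $s$ and $t$ lie in the same block of $\Pi$.
\end{thm}

Two LTSs are compared by running the algorithm on their disjoint union. For the analysis we add a ghost variable $\Phi$, the family of all sets passed to \textsc{split} so far. These sets are backward closed. By construction, the following invariant holds between calls:
\begin{equation}\tag{I}\label{inv}
\begin{gathered}
E=\textstyle\bigcup_{X\in\Phi}\bottom(X),\text{ and two states share a block of }\Pi\\
\text{iff they lie in the same members of }\Phi.
\end{gathered}
\end{equation}
We begin with termination.

\begin{lem}\label{lem:time}
The algorithm terminates within the bounds of Theorem~\ref{thm:algorithm}. On termination, $\pre_e(B\cap E)\in\Phi$ for all $e\in\Act\cup\{\epsilon\}$ and all $B\in\Pi$ that meet $E$.
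\end{lem}
\begin{proof}
A block is divided at most $n-1$ times in total, each time giving two new blocks. Each state enters $E$ at most once. So fewer than $3n$ marks are placed, and the while loop has fewer than $3n$ iterations.

The diverging states and the strongly connected components of the $\tau$-graph are computed once, in time $O(n+m)$. Each set $\pre_e(C)$ is found by backward searches in time $O(n+m)$. A backward closed set $X$ is a union of components, and $\bottom(X)$ is the union of those components in $X$ that have no $\tau$-transition to another component in $X$. So a call of \textsc{split} also takes time $O(n+m)$. The family $\Phi$ is not stored.

A final block $B$ that meets $E$ was marked when $B$ or $B\cap E$ last changed. It has been selected since then, with the final value of $B\cap E$.
\end{proof}

Next we show that the algorithm never separates too much. A block is a Boolean combination of members of $\Phi$, and reaching a block is in general not definable. Reaching its \emph{essential part} is.

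\begin{lem}\label{lem:definable}
Throughout the algorithm, all members of $\Phi$ are definable.
\end{lem}
\begin{proof}
The first two members are definable. Suppose that all members are definable when $B$ is selected. Since $\pre_a(C)=\pre_a(\pre_\epsilon(C))$, it suffices to show that $\pre_\epsilon(B\cap E)$ is definable. By~\eqref{inv}, the current family $\Phi$ is the union of
\[
\Phi^+=\{Z\in\Phi\mid B\subseteq Z\}\quad\text{and}\quad\Phi^-=\{Z\in\Phi\mid B\cap Z=\emptyset\}.
\]
We claim that
\[
\pre_\epsilon(B\cap E)=\bigcup_{X\in\Phi^+}(X\ominus Y_X),
\quad\text{where}\quad
Y_X=\bigcup_{Z\in\Phi^-}Z\;\cup\bigcup_{Z\in\Phi^+}(X\ominus Z).
\]
The right side is definable, and both sides are backward closed.
\begin{itemize}
\item[($\subseteq$)] It suffices to consider $s\in B\cap E$. Then $s\in\bottom(X)$ for some $X\in\Phi$, and $X\in\Phi^+$. The state $s$ lies in no member of $\Phi^-$. Suppose that $s\in X\ominus Z$ with $Z\in\Phi^+$. Then $s\weak\epsilon t$ for some $t\in X\setminus Z$. As $s\in\bottom(X)$, also $t\weak\epsilon s$. But $s\in Z$ and $Z$ is backward closed, so $t\in Z$, a contradiction. Hence $s\in X\setminus Y_X\subseteq X\ominus Y_X$.
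\item[($\supseteq$)] It suffices to consider $s\in X\setminus Y_X$ with $X\in\Phi^+$. Choose $t\in\bottom(X)$ with $s\weak\epsilon t$. Then $t\in E$. The state $t$ lies in no $Z\in\Phi^-$, for otherwise $s\in Z$. It lies in every $Z\in\Phi^+$, for otherwise $s\in X\ominus Z$. So $t\in B$ by~\eqref{inv}.\qedhere
\end{itemize}
\end{proof}

It remains to show that the algorithm separates enough. From now on $\Pi$, $E$ and $\Phi$ have their final values. A block is \emph{essential} if it meets $E$.

\begin{lem}\label{lem:meets}
Let $U$ be closed and $X\in\Phi$. Then $U$ meets $X$ iff $B\subseteq X$ for some $B\in\beta(U)$. Moreover, $s$ and $t$ share a block iff $\beta(\cl s)=\beta(\cl t)$.
\end{lem}
\begin{proof}
If $U$ meets $X$, then it contains a state of $\bottom(X)$. This state lies in $E$, and its block is included in $X$. The converse is immediate.

Since $s\in X$ iff $\cl s$ meets $X$, the set $\beta(\cl s)$ determines the members of $\Phi$ that contain $s$, and hence the block of $s$. Conversely, an essential block $D$ belongs to $\beta(\cl s)$ iff $s\in\pre_\epsilon(D\cap E)$. By Lemma~\ref{lem:time} this depends only on the block of $s$.
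\end{proof}

\begin{defi}[Essential part]
The states of the transition system $\M$ are the essential blocks. Its transitions are:
\begin{itemize}
\item $B\step{a}D$ if $B\subseteq\pre_a(D\cap E)$;
\item $B\step{\tau}D$ if $B\neq D$ and $B\subseteq\pre_\epsilon(D\cap E)$;
\item $B\step{\tau}B$ if the states in $B$ diverge.
\end{itemize}
An initial state is chosen in Section~\ref{sec:minimisation}.
\end{defi}

\begin{lem}\label{lem:beta}
The map $\beta$ is a subset bisimulation from the closed sets of $\lts$ onto the closed sets of $\M$. If $s$ lies in an essential block $B$, then $\beta(\cl s)$ is the closure $\cl B$ of the state $B$ in $\M$.
\end{lem}
\begin{proof}
The map $\beta$ is monotone and preserves unions. Let $s$ lie in an essential block $B$. By Lemma~\ref{lem:time} and~\eqref{inv}, $\beta(\cl s)$ consists of the essential blocks $D$ with $B\subseteq\pre_\epsilon(D\cap E)$. These are $B$ and its $\tau$-successors in $\M$. Every $B\in\beta(U)$ contains some $s\in U$, and $\beta(\cl s)\subseteq\beta(U)$. So $\beta(U)$ is closed, and it follows that $\beta(\cl s)=\cl B$.
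\begin{itemize}
\item (B1). By Lemma~\ref{lem:meets} with $X=S$, the set $U$ is empty iff $\beta(U)$ is. Two blocks on a common $\tau$-cycle of $\M$ have the same closure, so they are equal by Lemma~\ref{lem:meets}. Hence $\beta(U)$ diverges iff it contains a block with a $\tau$-loop. By Lemma~\ref{lem:meets} with $X=\sem{\mathit{div}}$, this holds iff $U$ diverges.
\item (B2). An essential block $D$ lies in $\beta(\after(U,a))$ iff $U$ meets $\pre_a(D\cap E)$. By Lemmas~\ref{lem:time} and~\ref{lem:meets}, this holds iff $B\step{a}D$ for some $B\in\beta(U)$. Both $\beta(U)$ and $\beta(\after(U,a))$ are closed, so $\beta(\after(U,a))=\after(\beta(U),a)$.
\item (B3). A closed $U'\subseteq U$ is matched by $\beta(U')\subseteq\beta(U)$. Let $W\subseteq\beta(U)$ be closed. Choose $s_B\in U\cap B$ for each $B\in W$, and let $U'=\bigcup_{B\in W}\cl s_B\subseteq U$. Then $\beta(U')=\bigcup_{B\in W}\cl B=W$.
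\end{itemize}
The last argument with $U=S$ shows that $\beta$ is onto.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
The bounds were shown in Lemma~\ref{lem:time}. Lemma~\ref{lem:logic} gives (1)$\Rightarrow$(2). An essential block $B$ lies in $\beta(U)$ iff $U$ meets $\pre_\epsilon(B\cap E)$, and this set is definable by Lemmas~\ref{lem:time} and~\ref{lem:definable}. So (2)$\Rightarrow$(3). If (3) holds, then $U\sbis\beta(U)=\beta(V)\sbis V$ by Lemma~\ref{lem:beta}. The last statement now follows from Lemma~\ref{lem:meets}.
\end{proof}

\begin{rem}
Without $\tau$-transitions all states are essential, and the algorithm computes strong bisimilarity. Any gain therefore comes from internal behaviour.
\end{rem}

\section{Minimising the Specification}\label{sec:minimisation}

In this section $\lts$ is an LTS whose unreachable states have been removed. Its \emph{reduct} $\red(\lts)$ is $\M$ with the following initial state. If the block of $\iota$ is essential, we take that block. Otherwise we add the fresh state ${\sqcap}\beta(\cl\iota)$. Unlike a quotient, the reduct deletes some equivalence classes altogether.

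\begin{thm}\label{thm:minimal}
The reduct is computable in time $O(|\Act|\cdot n\cdot(n+m))$. It is subset bisimilar to $\lts$, and no LTS that is subset bisimilar to $\lts$ has fewer states.
\end{thm}
\begin{proof}
The transitions of $\M$ are read off from at most $(|\Act|+1)\cdot n$ sets $\pre_e(D\cap E)$. Equivalence follows from Lemmas~\ref{lem:beta} and~\ref{lem:union}.

Let $\lts'\sbis\lts$, let $B$ be an essential block and let $s\in B$. We show that $\lts'$ has a state $t$ with $\cl t\sbis\cl s$. As $s$ is reachable, (B2) and (B3) give a closed set $V$ of $\lts'$ with $V\sbis\cl s$. For each $t\in V$ choose a closed $U_t\subseteq\cl s$ with $U_t\sbis\cl t$. By Lemma~\ref{lem:union}, $\bigcup_t U_t\sbis V\sbis\cl s$. Theorem~\ref{thm:algorithm} then gives $\bigcup_t\beta(U_t)=\cl B$. So $B\in\beta(U_t)$ for some $t$. Since $\beta(U_t)$ is closed, it equals $\cl B$. Hence $\cl t\sbis U_t\sbis\cl s$.

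States in different blocks are inequivalent, so different essential blocks yield different states of $\lts'$. If the block of $\iota$ is not essential, the initial state of $\lts'$ differs from all of these.
\end{proof}

We turn to the antichain algorithms of~\cite[Section 5]{LGW21} in their breadth-first form. Pairs are ordered by $(U,s)\le(V,t)$ iff $U\subseteq V$ and $s=t$. If the refinement holds, the algorithms behave as follows.
\begin{itemize}
\item They insert the pair $(U_0,\iota_2)$, where $U_0$ is the initial normal form state, and process inserted pairs in first-in, first-out order.
\item To process $(U,s)$ they visit the transitions of $s$ in a fixed order. They insert each successor pair that is not above or equal to a pair inserted earlier.
\item For $\mu=\fdr$, they generate no successors if $U$ diverges.
\end{itemize}
The specification is accessed only through closed sets, so any closed set can serve as $U_0$. For the reduct we take $\beta(\cl\iota)$, which makes the fresh initial state unnecessary.

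\begin{thm}\label{thm:antichain}
Suppose that $\lts\sqsubseteq_\mu\lts_2$. Let $U_0$ be a closed set, in any LTS, with $U_0\sbis\cl\iota$. The breadth-first antichain algorithm inserts at most as many pairs when started from $\beta(\cl\iota)$ in $\M$ as when started from $U_0$.
\end{thm}
\begin{proof}
Conditions (W1) and (W2) and divergence are invariant under $\sbis$, by the proof of Theorem~\ref{thm:basic}. So neither execution stops early.

A \emph{run} is a path of $\lts_2$ from $\iota_2$. Order runs by length and then lexicographically. A run $r$ with weak trace $\rho$ and last state $s$ determines the pair $p(r)=(\after(U_0,\rho),s)$. For $\mu=\fdr$ we only consider runs of which no strict prefix determines a diverging set. These are the same runs for both starting sets. Call $r$ \emph{fresh} if no earlier run $r'$ has $p(r')\le p(r)$.

Prefixes of fresh runs are fresh. Indeed, suppose that $r'$ precedes $r$ and $p(r')\le p(r)$. If $r$ can be extended by a transition, then so can $r'$, and both facts remain true of the extensions. Furthermore, if $r$ is not fresh, the earliest $r'$ with $p(r')\le p(r)$ is fresh. The algorithm examines the one-step extensions of inserted runs in increasing order. By induction along this order, it inserts exactly the pairs of the fresh runs.

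Define $p_\M$ in the same way from $\beta(\cl\iota)$. It suffices to show that $p(r')\le p(r)$ implies $p_\M(r')\le p_\M(r)$, for then every run that is fresh for $p_\M$ is fresh for $p$. Let $U'\subseteq U$ be the sets in $p(r')$ and $p(r)$, and let $W'$ and $W$ be those in $p_\M(r')$ and $p_\M(r)$. By (B2), $U'\sbis W'$ and $U\sbis W$. By (B3), $W'\sbis W''$ for some closed $W''\subseteq W$. Distinct closed sets of $\M$ are inequivalent, by Lemma~\ref{lem:beta} and Theorem~\ref{thm:algorithm}. So $W'=W''\subseteq W$.
\end{proof}

In particular, the reduct does at least as well as $\lts$ itself and as its quotients modulo the two bisimilarities considered in~\cite{LGW21}. The difference can be exponential.

\begin{exa}\label{ex:antichain}
Let $k\ge2$. The specification has $4k+3$ states: those in $T=\{t_0,\dots,t_{2k}\}$, together with $u_1,\dots,u_{2k}$, $v$ and $\iota$. Its transitions are the following, for all indices for which both states exist:
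\begin{gather*}
t_i\step{a,b}t_j,\qquad t_i\step{c}t_{i-1},\qquad
u_i\step{a,b}u_{i+2},\qquad u_i\step{\tau}t_0,\qquad u_i\step{\tau}t_i,\\
v\step{a,b}v,\quad v\step{a}u_1,\quad v\step{b}u_2,\quad v\step{\tau}t_0,\quad
\iota\step{\tau}v,\quad\iota\step{\tau}u_{2j-1}.
\end{gather*}
The implementation has one state, with an $a$-loop and a $b$-loop. All three refinements hold, because nothing diverges and $t_0$ can be reached by every sequence in $\{a,b\}^*$.

No two states of the specification are weakly bisimilar. The $t_i$ differ in how many consecutive $c$-steps they allow. They are stable, and every state has a $\tau$-path into $T$, so weakly bisimilar states $s$ have the same set $\cl s\cap T$. This leaves only $v$ and $t_0$, and $t_0$ cannot match $v\step{a}u_1$.

A non-empty sequence in $\{a,b\}^*$ leads to the set consisting of $T$, $v$, and one of $u_{2j-1}$ and $u_{2j}$ for each $j$. All $2^k$ such sets occur. They are pairwise incomparable and do not contain $\iota$, so the first run to each is fresh. Thus more than $2^k$ pairs are inserted, even after minimisation modulo $\wbis$.

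On the other hand, $U\mapsto U\cap T$ is a subset bisimulation. Indeed, non-empty closed sets meet $T$, their $a$- and $b$-successors include $T$, only states in $T$ have $c$-transitions, and all subsets of $T$ are closed. From $U_0=\cl\iota\cap T$ the only successor set is $T\supseteq U_0$, so just one pair is inserted. By Theorem~\ref{thm:antichain} the same holds for the reduct.\qed
\end{exa}

\section{Comparison with Bisimulation and Simulation}\label{sec:position}

\subsection{Weak Bisimulation}

We first show that equation~\eqref{eq:law} accounts for everything that subset bisimilarity adds to $\wbis$. Let $\pi_k$ be the context with active control states $k,\dots,0$ that passes on the first $k$ visible actions of its argument and blocks all later ones. An equivalence $\equiv$ satisfies \emph{approximation induction} if $\lts_1\equiv\lts_2$ holds whenever $\pi_k[\lts_1]\equiv\pi_k[\lts_2]$ for all $k$.

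\begin{lem}\label{lem:complete}
Let $\equiv$ be a congruence that contains $\wbis$ and satisfies~\eqref{eq:law}. If $\lts_1\sbis\lts_2$ and both have finitely many weak traces, then $\lts_1\equiv\lts_2$.
\end{lem}
\begin{proof}
Below, $G$ stands for any further summands, possibly including a $\tau$-loop on the fresh state. Fix $x\in\Act_\tau$ and LTSs $P$ and $Q$. Consider the context that initially offers the transitions of $G$ and renames the action $a$ of its argument to $x$. After that action, it turns $b$ into a $\tau$-step to $P$ and $c$ into a $\tau$-step to $Q$. Applied to~\eqref{eq:law} it gives, up to $\wbis$,
\[
x.(P\sqcap Q)+G\;\equiv\;x.P+x.Q+G.
\]
This extends to every non-empty set $Z$ of states:
\begin{equation}\label{eq:nary}
x.({\sqcap}Z)+G\;\equiv\;\textstyle\sum_{s\in Z}x.s+G.
\end{equation}
For $|Z|=1$ this holds modulo $\wbis$. For larger $Z$, combine two summands of ${\sqcap}Z$ by the binary law for $\tau$, apply the induction hypothesis, and separate them again by the binary law for $x$.

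Modulo $\wbis$ we may remove unreachable states and contract every $\tau$-cycle to one state with a $\tau$-loop. Both LTSs are then acyclic apart from $\tau$-loops. Run Algorithm~\ref{alg:main} on their disjoint union. We show by well-founded induction that $s\equiv{\sqcap}\beta(\cl s)$ for every state $s$. This suffices, as $\beta(\cl\iota_1)=\beta(\cl\iota_2)$.

Let $s\step{x_i}s_i$ be the transitions of $s$ other than a $\tau$-loop. By the induction hypothesis and~\eqref{eq:nary}, $s\equiv s^\circ$, where
\[
s^\circ=\textstyle\sum_i\sum_{B\in\beta(\cl s_i)}x_i.B,
\]
with a $\tau$-loop added if $s$ has one. By Lemma~\ref{lem:beta}, both $s^\circ$ and ${\sqcap}\beta(\cl s)$ diverge iff $s$ does, and both reach exactly the states in $\beta(\after(\cl s,a))$ by $\weak{a}$. The states of $\M$ that they reach by $\weak\epsilon$ form the sets $W=\bigcup_{x_i=\tau}\beta(\cl s_i)$ and $\beta(\cl s)$, respectively.
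\begin{itemize}
\item Case $s\notin E$. Then $W=\beta(\cl s)$, so $s^\circ\wbis{\sqcap}\beta(\cl s)$.
\item Case $s\in E$, in block $B$. Then $W\cup\{B\}=\beta(\cl s)=\cl B$. Hence the equivalence that identifies only $s^\circ$, ${\sqcap}\beta(\cl s)$ and $B$ is a divergence respecting weak bisimulation.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:least}
Subset bisimilarity is the least congruence that contains $\wbis$ and satisfies~\eqref{eq:law} and approximation induction.
\end{thm}
\begin{proof}
For $\sbis$ only approximation induction remains to be checked. If $\lts_1\not\sbis\lts_2$, then by Theorem~\ref{thm:algorithm} some formula distinguishes them. By induction on formulas, a state $(j,s)$ of $\pi_k[\lts_i]$ agrees with $s$ on every formula in which the modalities $\langle a\rangle$ are nested at most $j$ deep. So $\pi_k[\lts_1]\not\sbis\pi_k[\lts_2]$ for large $k$.

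Let $\equiv$ be any congruence with the stated properties and let $\lts_1\sbis\lts_2$. Theorem~\ref{thm:congruence} and Lemma~\ref{lem:complete} give $\pi_k[\lts_1]\equiv\pi_k[\lts_2]$ for all $k$. Hence $\lts_1\equiv\lts_2$.
\end{proof}

\subsection{Simulation}

Each refinement relation has a simulation preorder that implies it. For traces this is weak simulation. The other two are forms of failure simulation, as in~\cite{DGHM08}.

\begin{defi}[Simulations]
For $R\subseteq S_1\times S_2$, consider the following conditions on a pair $(u,s)\in R$:
\begin{enumerate}
\item[(S1)] if $s\step{x}s'$, then $u\weak{e}u'$ for some $u'$ with $u'\mathrel Rs'$, where $e=x$ for visible $x$ and $e=\epsilon$ for $x=\tau$;
\item[(S2)] if $s$ is stable, then $\enabled(t)\subseteq\enabled(s)$ for some stable $t\in\cl u$;
\item[(S3)] $s$ does not diverge.
\end{enumerate}
In a $\tr$-simulation all pairs satisfy (S1). In an $\sfr$-simulation all pairs satisfy (S1) and (S2). In an $\fdr$-simulation all pairs in which $u$ does not diverge satisfy (S1)--(S3). We write $\lts_1\preceq_\mu\lts_2$ if some $\mu$-simulation contains $(\iota_1,\iota_2)$, and $\simeq_\mu$ for $\preceq_\mu$ in both directions.
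\end{defi}

\begin{lem}\label{lem:simulation}
Each $\preceq_\mu$ is a preorder that is decidable in polynomial time, is preserved by contexts and implies $\sqsubseteq_\mu$.
\end{lem}

\begin{exa}
The LTSs $b.0+c.0+\tau.0$ and $(b.0+\tau.0)\sqcap(c.0+\tau.0)$ are related by each $\simeq_\mu$. Only the second satisfies $\langle b\rangle\mathit{true}\ominus\langle c\rangle\mathit{true}$. Together with Example~\ref{ex:law}, this shows that $\sbis$ and $\simeq_\mu$ are incomparable.\qed
\end{exa}

The two relations complement each other exactly. To see this, we turn the ordered normal form into an LTS $\del(\lts)$. Its states are the non-empty closed sets of $\lts$, and $\cl\iota$ is initial. It has a transition $U\step{a}\after(U,a)$ whenever the target is non-empty, a transition $U\step{\tau}V$ for each state $V\subsetneq U$, and a $\tau$-loop on each diverging set $U$. A state $U$ diverges in $\del(\lts)$ iff the set $U$ diverges in $\lts$.

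\begin{lem}\label{lem:delay}
We have $\del(\lts_1)\sbis\lts_1$. If $\lts_1\sqsubseteq_\mu\lts_2$, then $\del(\lts_1)\preceq_\mu\lts_2$.
\end{lem}
\begin{proof}
Relate each closed set $\mathcal U$ of $\del(\lts_1)$ to the closed set $\bigcup\mathcal U$ of $\lts_1$. Clauses (B1) and (B2) are immediate, and a closed subfamily of $\mathcal U$ is matched by its union. Conversely, let $V\subseteq\bigcup\mathcal U$ be closed. The family $\{U\in\mathcal U\mid U\subseteq V\}$ is closed. It contains $\cl s$ for every $s\in V$, so its union is $V$. This proves (B3).

For the second claim we show that the reachable pairs $(U,s)$ form a $\mu$-simulation, using Theorem~\ref{thm:witness}. The empty set does not diverge, so (W1) holds for all reachable pairs, also when $\mu=\fdr$. Thus each $U$ is a state of $\del(\lts_1)$, and (S1) follows. A stable $t\in U$ gives a stable state $\{t\}$ with the same enabled actions and $U\weak\epsilon\{t\}$. So (W2) gives (S2). Finally, (W3) is (S3).
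\end{proof}

\begin{thm}\label{thm:factor}
For each $\mu\in\{\tr,\sfr,\fdr\}$, we have $\lts_1\sqsubseteq_\mu\lts_2$ iff there is an LTS $\lts$ with $\lts_1\sbis\lts\preceq_\mu\lts_2$.
\end{thm}
\begin{proof}
From left to right, take $\lts=\del(\lts_1)$. The converse follows from Theorem~\ref{thm:basic} and Lemma~\ref{lem:simulation}.
\end{proof}

\begin{cor}\label{cor:nocoarsest}
Every equivalence that contains both $\sbis$ and $\simeq_\mu$ contains $=_\mu$. Hence, unless P${}={}$PSPACE, no polynomial-time congruence contained in $=_\mu$ contains all the others.
\end{cor}
\begin{proof}
Let $\lts_1=_\mu\lts_2$. Then $\lts_1\sqsubseteq_\mu\del(\lts_2)$ and $\lts_2\sqsubseteq_\mu\del(\lts_1)$. Lemma~\ref{lem:delay} yields
\[
\lts_1\sbis\del(\lts_1)\simeq_\mu\del(\lts_2)\sbis\lts_2 .
\]
Both $\sbis$ and $\simeq_\mu$ are polynomial-time congruences contained in $=_\mu$, so a coarsest one would equal $=_\mu$. On LTSs without $\tau$, this is trace equivalence or failure equivalence, and both are PSPACE-complete~\cite{KS90}.
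\end{proof}

Lemma~\ref{lem:delay} also shows that minimisation modulo $\sbis$ can undo the exponential growth of a subset construction.

\begin{cor}\label{cor:gap}
For every $k\ge1$ there is an LTS over three actions whose reduct has at most $k+1$ states, whereas every LTS that is weak simulation equivalent to it has at least $2^k$ states.
\end{cor}
\begin{proof}
Let $\lts$ have states $0,\dots,k$, initial state $0$, and transitions $0\step{a,b}0$, $0\step{a}1$, $i\step{a,b}i+1$ for $1\le i<k$, and $k\step{c}0$. The reduct of $\del(\lts)$ has at most $k+1$ states, by Lemma~\ref{lem:delay} and Theorem~\ref{thm:minimal}.

Let $\lts'\simeq_\tr\del(\lts)$, and let $\mathcal D$ be the normal form of $\lts$ without the state $\emptyset$. Then $\lts'\preceq_\tr\mathcal D$ by Lemma~\ref{lem:delay}, and $\lts'$, $\mathcal D$ and $\lts$ have the same weak traces. For each $\rho\in\{a,b\}^k$, some state $u_\rho$ that $\lts'$ reaches by $\rho$ simulates the unique state that $\mathcal D$ reaches by $\rho$. So the weak traces of $u_\rho$ are exactly the $\sigma$ for which $\rho\sigma$ is a weak trace of $\lts$. For $1\le i\le k$, they include $b^{k-i}c$ iff the $i$th letter from the end of $\rho$ is $a$. Hence the $2^k$ states $u_\rho$ are distinct.
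\end{proof}

\section{Conclusion}

The inclusion order that antichain algorithms use for pruning also defines an equivalence. Comparing normal forms is PSPACE-hard, but comparing them together with this order takes polynomial time, and the normal forms need never be built. The resulting congruence adds one equation to divergence respecting weak bisimilarity and does not imply mutual simulation. It admits exact state minimisation, and together with simulation it generates each of the three refinement relations.

Our minimality results concern states and inserted pairs. The reduct may have more transitions than the input. We have not implemented the algorithm, and its benefit on industrial models remains to be measured. It is also open which polynomial-time congruences are maximal, given that there is no coarsest one unless P${}={}$PSPACE.

\appendix
\section{Proof of Lemma~\ref{lem:simulation}}

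\begin{proof}
The largest $\mu$-simulation is computed in polynomial time by repeatedly deleting violating pairs from $S_1\times S_2$. Below we always use largest simulations. For $\mu=\fdr$ these contain all pairs $(u,s)$ in which $u$ diverges.

\emph{Preorder.} The identity is a $\mu$-simulation. Let $u\mathrel Rs$ and $s\mathrel{R'}r$, where $u$ does not diverge if $\mu=\fdr$. In that case $s$ and $r$ do not diverge either, which gives (S3). A step of $r$ is matched by a path of $s$, which is matched step by step from $u$. For $\mu=\fdr$ the matching state may start to diverge, but only once the visible action has been matched. It is then related to every state and can stay where it is. This gives (S1). For (S2), match the $\tau$-path from $s$ to the stable state provided by $R'$, and apply (S2) of $R$ at its end.

\emph{Soundness.} By induction along paths of $\lts_2$, every reachable pair $(U,s)$ has some $u\in U$ with $u\mathrel Rs$. For $\mu=\fdr$ this uses that visible steps are only taken when $U$ does not diverge, and that a diverging $u$ can stay where it is on a $\tau$-step. This gives (W1), and (S2) and (S3) give (W2) and (W3). So Theorem~\ref{thm:witness} applies.

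\emph{Contexts.} Relate $(q,u)$ to $(q,s)$ if $u\mathrel Rs$, and relate $(q,\bullet)$ to itself. If $(q,u)$ does not diverge, neither does $u$. Condition (S1) is obtained by matching the step of the argument and applying the same rule.

For (S2), let $(q,s)$ be stable. Then $s$ is stable, so some stable $t\in\cl u$ has $\enabled(t)\subseteq\enabled(s)$. Every rule that applies in $(q,t)$ also applies in $(q,s)$. Hence $(q,t)$ is stable and enables no more actions than $(q,s)$.

For (S3), suppose that $(q,u)$ does not diverge and $(q,s)$ has an infinite $\tau$-path. Match this path by (S1). All matching states are reached from $(q,u)$ by $\tau$-steps, so none diverges. If the path uses infinitely many rules, the matching path is infinite, a contradiction. Otherwise it reaches some $(q',s')$ with $s'$ diverging. This is matched by some $(q',u')$ where $u'\mathrel Rs'$ and $u'$ does not diverge, contradicting (S3) for $R$.
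\end{proof}

\end{document}
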